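# Average Partial Effects without a Variance Model: Minimax Rates for Continuous Treatments and Conditionally Linear Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment's effect and its variance both change with the covariates, the partially linear regression returns a variance-weighted effect. Existing corrections model the variance or the effect. We ask what can be done when both are arbitrary and only the conditional means of the treatment and outcome are learned. We assume independent observations and an outcome that is linear in the treatment given the covariates, with bounded slope and controlled error moments. We also assume that the treatment error's conditional characteristic function decays at a known, sufficiently fast rate. Our estimator weights each outcome residual by a smoothed reciprocal of the treatment residual. If the treatment error is symmetric, or has a common skew (for example, one unknown shape up to scale), errors in the learned means enter at second order. Without a shape restriction they must enter at first order. We give matching upper and lower bounds in all three cases, assuming equally accurate means in the second. For a normal treatment whose variance is an arbitrary function with values in a fixed positive interval, and means learned at the $n^{-1/4}$ rate, the minimax rate is $(\log n)^{1/4}n^{-1/2}$. With nondegenerate outcome noise, we obtain asymptotically valid confidence intervals of this length. For general count treatments, no uniformly consistent estimator exists.

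**Key Words:** average partial effect, continuous treatment, heteroskedasticity, machine learning, minimax rate

## 1 Introduction

A regression coefficient averages unit-level effects, but it does not average them equally. Units whose treatment is less predictable receive more weight (Angrist, 1998; Aronow and Samii, 2016). Flexible controls do not change this, so double machine learning in the partially linear model (Chernozhukov et al., 2018) inherits the same weights. Ratkovic (2020) calls the resulting gap *treatment variance bias*. He argues that recovering the average partial effect requires a model of the treatment's variance in addition to its mean, and he builds one into a three-way sample split.

We ask whether that model is needed. We keep his outcome equation, in which the treatment enters linearly with a covariate-dependent slope, and we set interference aside. The variance and the bounded slope may be any measurable functions, including functions that no algorithm could learn.

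We make two contributions. First, we give an estimator that uses only the two residuals already computed by double machine learning. It requires a treatment error with a smooth density. If that error is symmetric, or has a common skew in a sense defined below, the estimator tolerates means learned at the usual $n^{-1/4}$ rate. It remains consistent when the variables that drive the variance and the effect are unobserved, provided they do not move the treatment's mean.

Second, we show that its rates cannot be improved over these classes. For a normal treatment with variance in a fixed positive interval, ignorance of the variance function costs a factor of order $(\log n)^{1/4}$. Two further lower bounds mark the limits of the approach. Without a shape restriction, errors in the means enter at first order. With a count treatment, the bias cannot in general be removed.

We first set up the problem and review existing work. We then present the method and its guarantees, and illustrate it in one of Ratkovic's simulation designs. Proofs are in the appendices.

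## 2 Preliminaries

### 2.1 The Average Partial Effect

We observe $n$ independent copies of an outcome $y$, a treatment $t$, and covariates $x\in\mathbb R^p$, with

$$
\begin{aligned}
t&=g(x)+v, & E(v\mid x)&=0,\\
y&=\ell(x)+\tau(x)v+e, & E(e\mid t,x)&=0,
\end{aligned}\tag{1}
$$

and $0<\sigma^2(x)=\operatorname{Var}(v\mid x)<\infty$. The functions $g$ and $\ell$ are the conditional means of the treatment and the outcome. Our target is the average partial effect,

$$
\theta=E\{\tau(x)\}=E\left\{\frac{\operatorname{Cov}(y,t\mid x)}{\operatorname{Var}(t\mid x)}\right\}.
$$

It is the average causal slope when potential outcomes are linear in the treatment and the treatment is ignorable given $x$. Regressing $y-\ell(x)$ on $v$ estimates $E(\sigma^2\tau)/E(\sigma^2)$ instead.

### 2.2 Learned Means and Minimax Risk

The researcher has estimates $\hat g$ and $\hat\ell$ from a separate split. We condition on that split and treat them as fixed. The residuals are

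$$
\hat v=t-\hat g(x),\qquad \hat r=y-\hat\ell(x).
$$

Following Balakrishnan, Kennedy and Wasserman (2023), we assume only bounds on the errors of these estimates. For a class $\mathcal P$ of distributions, the minimax risk is

$$
\mathcal R_n(\mathcal P)=\inf_{\tilde\theta}\ \sup_{P\in\mathcal P}E_P\min\{|\tilde\theta-\theta|,1\}.
$$

The infimum covers all estimators, including those that try to learn $\sigma$ and $\tau$. In lower bounds, the distribution of $x$ is any fixed atomless distribution and may be known.

We write $\|\cdot\|$ for the $L^2$ norm and a bar for a sample average. The symbols $c$ and $C$ denote positive constants that depend only on the fixed quantities in our assumptions, and $\asymp$ denotes equality up to such constants.

## 3 The Heterogeneity Critique and Existing Work

### 3.1 Modeling the Variance or the Effect

The standard correction weights the outcome by $v/\sigma^2(x)$ (Wooldridge, 2004). Graham and Pinto (2022) give an efficient, doubly robust version. Hirshberg and Wager (2021) avoid an explicit model for the weights by restricting the complexity of the outcome regression, including $\tau$.

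The closest guarantee for machine learning methods is Theorem 3 of Hines, Diaz-Ordaz and Vansteelandt (2023). It gives root-$n$ inference on $\theta$ without assuming linearity in the treatment. In addition to conditions on the means, it requires

$$
\|\hat\sigma^2-\sigma^2\|\,\|\hat\tau-\tau\|=o_P(n^{-1/2}).\tag{2}
$$

Higher-order orthogonal moments can relax conditions of this kind, but root-$n$ inference with them still relies on nuisance estimates that converge at polynomial rates (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024; Bonhomme et al., 2026). Jin, Mackey and Syrgkanis (2025) show how the treatment error's distribution governs the cost of learning the means. Their effect is constant, so variance weighting does not arise.

We use the linearity in (1) and the smoothness of the treatment's density to drop (2) altogether.

### 3.2 Ratio Estimators and Lower Bounds

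Dividing by the regressor is an established way to average heterogeneous slopes. Graham and Powell (2012) use trimmed ratios in panels, and Sasaki and Ura (2022) correct the trimming bias of ratio moments. De Chaisemartin et al. (2022) average slopes relative to units whose treatment does not change. Our smoothing is the Fourier cutoff familiar from density estimation (Davis, 1975).

Our lower bounds use the device of hiding heterogeneity in many small covariate cells, as in Robins and Ritov (1997). Hermite expansions and fractional powers of $\log n$ also arise in estimating normal mixtures (Kim, 2014). To our knowledge, the following are new: the use of reciprocal weights to eliminate both nuisance functions in (2), the correction for skew, and the resulting minimax rates.

## 4 The Proposed Method

### 4.1 An Overview of the Theory and Estimation Strategy

Suppose first that the means are known. The ratio $\{y-\ell(x)\}/v=\tau(x)+e/v$ involves no variance weight, but it generally has no mean. For a cutoff $M>0$, we therefore use

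$$
A(w)=\frac{1-\cos Mw}{w},\qquad B(w)=\frac{\sin Mw}{w},
$$

with $A(0)=0$ and $B(0)=M$. Let $\varphi_x(\omega)=E(e^{\mathrm i\omega v}\mid x)$ be the conditional characteristic function of the treatment error. Then

$$
E[A(v)\{y-\ell(x)\}]=\theta-E\{\tau(x)\operatorname{Re}\varphi_x(M)\}.\tag{3}
$$

For a normal treatment, the bias in (3) falls like $e^{-cM^2}$, while the variance of the summand grows only like $M$.

An error in $\hat\ell$ is multiplied by $E\{A(v)\mid x\}$, which is zero when $v$ is symmetric. When $v$ is skewed, we subtract a multiple of $B$. Both $A$ and $B$ respond to a change of scale in the same way as $M$ grows, so a single multiple centers the weight at every scale. Our two estimators are

$$
\hat\theta_0=\overline{A(\hat v)\hat r},\qquad
\hat\theta_1=\overline{\{A(\hat v)-\hat\kappa B(\hat v)\}\hat r},\qquad
\hat\kappa=\frac{\overline{A(\hat v)}}{\overline{B(\hat v)}},
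$$

with $\hat\kappa=0$ if its denominator vanishes. For either estimator, we estimate the variance by

$$
\widehat{\mathrm{se}}^2=n^{-2}\sum_{i=1}^n(\text{summand}_i-\text{estimate})^2 .
$$

### 4.2 Assumptions

Fix a constant $L\ge10$.

**Assumption 1 (Outcome and Learned Means).** Model (1) holds, and:

1. The functions $|\tau|$, $|g-\hat g|$ and $|\ell-\hat\ell|$ are at most $L$.
2. $\|g-\hat g\|\le\epsilon_g$ and $\|\ell-\hat\ell\|\le\epsilon_\ell$, where $\epsilon_g,\epsilon_\ell\in[0,L]$.
3. $E(e^4\mid t,x)\le L^4(1+v^2)^2$.

**Assumption 2 (Smooth Treatment Density).** For all $x$ and $\omega\ge0$, $|\varphi_x(\omega)|\le\Phi(\omega)$. The envelope $\Phi$ is continuous, nonincreasing, equal to one on some interval $[0,\omega_0]$ with $\omega_0>0$, and satisfies

$$
J=\int_0^\infty(1+\omega)\Phi(\omega)\,d\omega<\infty .
$$

By Fourier inversion, $v$ has a conditional density $p_x$ that is bounded by $J/\pi$ and Lipschitz with constant $J/\pi$. Define

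$$
z_x=\int_0^\infty\varphi_x(\omega)\,d\omega,\qquad I(M)=\int_M^\infty\Phi(\omega)\,d\omega,
$$

and note that $\operatorname{Re}z_x=\pi p_x(0)$.

**Assumption 3 (Shape).** We consider three cases.

- **(S) Symmetry.** Given $x$, the error $v$ is symmetric about zero.
- **(C) Common skew.** There is an unknown constant $\kappa$ such that $\operatorname{Im}z_x=\kappa\operatorname{Re}z_x$ for all $x$. In addition, $E\{p_x(0)\}\ge\underline p$ for a fixed $\underline p>0$.
- **(N) No restriction.**

We write $\mathcal P_S$, $\mathcal P_C$ and $\mathcal P_N$ for the classes defined by Assumptions 1 and 2 and each of these cases.

#### 4.2.1 Scope Conditions and Discussion of Assumptions

None of the assumptions restricts how smoothly or sparsely $\sigma$ and $\tau$ depend on $x$.

The ratio condition in (C) holds whenever $v=\sigma(x)\tilde v$, with $\tilde v$ independent of $x$ and having positive density at zero. In that case $z_x$ is a fixed complex number divided by $\sigma(x)$. The shape of $\tilde v$ need not be known. The condition also holds under symmetry, with $\kappa=0$.

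If $v$ contains an independent normal component of variance $\underline\sigma^2$, Assumption 2 holds with

$$
\Phi(\omega)=\min\{1,\,2e^{-\underline\sigma^2\omega^2/2}\}.\tag{4}
$$

Ratkovic's treatment equation has two error terms, one of them multiplied by a function of the covariates. Suppose these errors are symmetric and independent of each other and of $x$, and that the unscaled one is normal. Then (S) and (4) hold whatever that function is.

Linearity in the treatment is a real restriction. Our results do not cover general dose-response curves.

### 4.3 Estimation Accuracy and Inference

**Proposition 1 (Accuracy).** *Under Assumptions 1 and 2, for every $M\ge\omega_0$,*

$$
E\min\{|\hat\theta-\theta|,1\}\le C\left\{\sqrt{M/n}+\Phi(M)+\rho\right\},
$$

*where the estimator and the remainder are:*

| Case | $\hat\theta$ | $\rho$ |
|---|---|---|
| (S) | $\hat\theta_0$ | $\epsilon_g(\epsilon_g+\epsilon_\ell)$ |
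| (C) | $\hat\theta_1$ | $\{\epsilon_g+I(M)\}(\epsilon_g+\epsilon_\ell)$ |
| (N) | $\hat\theta_0$ | $\epsilon_g+\epsilon_\ell$ |

Proof: See Appendix A.2.

The remainder under (S) is the one that double machine learning already pays for the variance-weighted effect. No analogue of (2) appears.

The estimators use $x$ only through $\hat g$ and $\hat\ell$. We may therefore let $x$ include unobserved variables that affect $\sigma$, $\tau$ and $\ell$. Under (S) or (C), the estimate is consistent if $\epsilon_g\to0$, $M\to\infty$ and $M/n\to0$, even when $\epsilon_\ell$ stays bounded away from zero. Thus $\theta$ is identified in the presence of a confounder that changes the treatment's spread but not its mean.

**Proposition 2 (Inference).** *Consider any sequence of distributions satisfying Assumptions 1 and 2, with $E(e^2\mid t,x)\ge L^{-2}$ and $E\{p_x(0)\}\ge\underline p$. Suppose that (S) holds, or that (C) holds and $\epsilon_\ell\to0$. Take $\hat\theta$ and $\rho$ from Proposition 1. If*

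$$
M\to\infty,\qquad M/n\to0,\qquad \Phi(M)+\rho=o\big(\sqrt{M/n}\big),
$$

*then $(\hat\theta-\theta)/\widehat{\mathrm{se}}$ converges in distribution to $N(0,1)$, and $\widehat{\mathrm{se}}\asymp\sqrt{M/n}$ with probability tending to one.*

Proof: See Appendix A.3.

Under (4), the choice $M=\sqrt{\log n}/\underline\sigma$ meets these rate conditions whenever $\epsilon_g$ and $\epsilon_\ell$ are $O(n^{-1/4})$. The intervals then have length of order $(\log n)^{1/4}n^{-1/2}$. If $\underline\sigma$ is unknown, $M=\log n$ gives valid intervals of length $\sqrt{\log n/n}$.

### 4.4 Optimality

For $n\ge\omega_0$, let $M_n\ge\omega_0$ be the unique solution of $\Phi(M_n)=\sqrt{M_n/n}$, and call this common value $r_n$. Under (4), $r_n\asymp(\log n)^{1/4}n^{-1/2}$. If $\Phi(\omega)\asymp\omega^{-\alpha}$ for large $\omega$, with $\alpha>2$, then $r_n\asymp n^{-\alpha/(2\alpha+1)}$.

**Proposition 3 (Minimax Rates).** *Fix $L$ and any envelope $\Phi$ as in Assumption 2. In case (C), let $\underline p$ be smaller than a constant depending only on $\omega_0$. For all $n\ge\omega_0$ and all $\hat g,\hat\ell$,*

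$$
\begin{aligned}
\mathcal R_n(\mathcal P_S)&\asymp r_n+\epsilon_g(\epsilon_g+\epsilon_\ell),\\
\mathcal R_n(\mathcal P_C)&\asymp r_n+\epsilon^2\qquad\text{when }\epsilon_g=\epsilon_\ell=\epsilon,\\
\mathcal R_n(\mathcal P_N)&\asymp r_n+\epsilon_g+\epsilon_\ell .
\end{aligned}
$$

*The estimators of Proposition 1, with $M=M_n$, attain these rates.*

Proof: See Appendix B.2.

The last line shows that second-order accuracy requires some further restriction, such as one on shape. The lower bounds use heavy-tailed treatment errors, and the bound for $\mathcal P_C$ concerns the whole class rather than its scale families alone. The next result shows that the logarithmic factor is unavoidable even within the normal family.

**Proposition 4 (Normal Treatments).** *Fix $0<\underline\sigma<\bar\sigma$. Let $\mathcal P_G$ contain the distributions satisfying Assumption 1 with $v\mid x\sim N(0,\sigma^2(x))$ and $\underline\sigma\le\sigma(x)\le\bar\sigma$. If $\epsilon_g,\epsilon_\ell=O(n^{-1/4})$, then for large $n$,*

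$$
\mathcal R_n(\mathcal P_G)\asymp(\log n)^{1/4}n^{-1/2}.
$$

*The lower bound holds even if $g$ and $\ell$ are known and $e$ is standard normal and independent of $(t,x)$.*

Proof: See Appendix B.3.

If $\sigma$ were also known, the weights $v/\sigma^2(x)$ would give the rate $n^{-1/2}$. Full knowledge of the variance function therefore improves the rate by $(\log n)^{1/4}$.

The situation is different for counts.

**Proposition 5 (Count Treatments).** *Consider all distributions satisfying (1) with $t\in\{0,1,2\}$, $y\in\{-1,1\}$, $g\equiv1$, $\ell\equiv0$, $|\tau|\le1$ and $\sigma^2(x)\in[1/3,2/3]$. The minimax risk is at least $1/4$ for every $n$.*

Proof: See Appendix B.4.

This is the phenomenon described by Robins and Ritov (1997), in our setting. For such treatments, some information about the variance or the effect is required, in line with Ratkovic's argument.

## 5 An Illustrative Calculation

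Consider the population version of Ratkovic's interactive, heteroskedastic design:

$$
x\sim N(0,1),\qquad t=x+v,\qquad v\mid x\sim N\!\left(0,\tfrac{x^2+1}{2}\right),\qquad y=tx^2+e.
$$

Here $\theta=1$, while the partially linear regression targets $E\{x^2(x^2+1)/2\}=2$. The slope is unbounded, but identity (3) needs only integrability. With the true means, it gives

$$
E\hat\theta_0=1-E\big\{x^2e^{-M^2(x^2+1)/4}\big\}=1-e^{-M^2/4}(1+M^2/2)^{-3/2}.
$$

| | Partially linear target | $M=2$ | $M=3$ | $M=4$ |
|---|---|---|---|---|
| Value (truth is 1) | 2 | 0.929 | 0.992 | 0.999 |

These values come from the formula rather than from simulation. A cutoff of three removes more than 99 percent of the treatment variance bias without using the form of the variance or of the effect.

## 6 Conclusion

For a conditionally linear outcome and a smoothly distributed treatment, variance weights can be removed without being estimated. Under symmetry or common skew, the two mean models of double machine learning suffice, and their errors enter at second order. The remaining cost is set by the smoothness of the treatment's density, and it is a factor of $(\log n)^{1/4}$ in the normal case. We have not treated interference, nonlinear responses, or the data-driven choice of $M$.

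## References

Angrist, Joshua D. 1998. "Estimating the Labor Market Impact of Voluntary Military Service Using Social Security Data on Military Applicants." *Econometrica* 66(2):249–288.

Aronow, Peter and Cyrus Samii. 2016. "Does Regression Produce Representative Estimates of Causal Effects?" *American Journal of Political Science* 60(1):250–267.

Balakrishnan, Sivaraman, Edward H. Kennedy and Larry Wasserman. 2023. "The Fundamental Limits of Structure-Agnostic Functional Estimation." arXiv:2305.04116.

Bonhomme, Stéphane, Koen Jochmans, Whitney K. Newey and Martin Weidner. 2026. "Higher-Order Neyman Orthogonality in Moment-Condition Models." arXiv:2605.10842.

Bonhomme, Stéphane, Koen Jochmans and Martin Weidner. 2024. "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models." arXiv:2412.10304.

Chernozhukov, Victor, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey and James Robins. 2018. "Double/Debiased Machine Learning for Treatment and Structural Parameters." *The Econometrics Journal* 21(1):C1–C68.

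Davis, Kathryn B. 1975. "Mean Square Error Properties of Density Estimates." *Annals of Statistics* 3(4):1025–1030.

de Chaisemartin, Clément, Xavier D'Haultfœuille, Félix Pasquier and Gonzalo Vazquez-Bare. 2022. "Difference-in-Differences Estimators for Treatments Continuously Distributed at Every Period." arXiv:2201.06898.

Graham, Bryan S. and Cristine Campos de Xavier Pinto. 2022. "Semiparametrically Efficient Estimation of the Average Linear Regression Function." *Journal of Econometrics* 226(1):115–138.

Graham, Bryan S. and James L. Powell. 2012. "Identification and Estimation of Average Partial Effects in 'Irregular' Correlated Random Coefficient Panel Data Models." *Econometrica* 80(5):2105–2152.

Hines, Oliver, Karla Diaz-Ordaz and Stijn Vansteelandt. 2023. "Optimally Weighted Average Derivative Effects." arXiv:2308.05456.

Hirshberg, David A. and Stefan Wager. 2021. "Augmented Minimax Linear Estimation." *Annals of Statistics* 49(6):3206–3227.

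Jin, Jikai, Lester Mackey and Vasilis Syrgkanis. 2025. "It's Hard to Be Normal: The Impact of Noise on Structure-Agnostic Estimation." arXiv:2507.02275.

Kim, Arlene K. H. 2014. "Minimax Bounds for Estimation of Normal Mixtures." *Bernoulli* 20(4):1802–1818.

Mackey, Lester, Vasilis Syrgkanis and Ilias Zadik. 2018. "Orthogonal Machine Learning: Power and Limitations." *International Conference on Machine Learning*.

Ratkovic, Marc. 2020. "Relaxing Assumptions, Improving Inference: Utilizing Machine Learning for Valid Causal Inference." Working paper, Princeton University.

Robins, James M. and Ya'acov Ritov. 1997. "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models." *Statistics in Medicine* 16:285–319.

Sasaki, Yuya and Takuya Ura. 2022. "Estimation and Inference for Moments of Ratios with Robustness against Large Trimming Bias." *Econometric Theory* 38(1):66–112.

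Wooldridge, Jeffrey M. 2004. "Estimating Average Partial Effects under Conditional Moment Independence Assumptions." cemmap Working Paper CWP03/04.

## A Proofs of Accuracy and Inference

### A.1 Preliminaries: Moments of the Weights

Let $\delta=g-\hat g$ and $D=\ell-\hat\ell-\tau\delta$. Then

$$
\hat v=v+\delta,\qquad \hat r=D+\tau\hat v+e .
$$

Write $d=\epsilon_g+\epsilon_\ell$, $\beta=\epsilon_g+I(M)$ and $s=\sqrt{M/n}$. We have $|D|\le L+L^2$ and $\|D\|\le Ld$.

We treat both weights at once through

$$
\Gamma(w)=B(w)+\mathrm iA(w)=\int_0^Me^{\mathrm i\omega w}\,d\omega .
$$

This function satisfies $|\Gamma|\le M$ and $w\Gamma(w)=\mathrm i(1-e^{\mathrm iMw})$. Plancherel's identity gives $\int|\Gamma|^2=2\pi M$. Weights written without an argument are evaluated at $\hat v$.

**Lemma 1 (Moments).** *Let $\zeta_x=E(\Gamma\mid x)$. Under Assumptions 1 and 2, for $M\ge\omega_0$:*

*(a) $|\zeta_x|\le J$, $\ \big|\zeta_x-\int_0^M\varphi_x\big|\le J|\delta|$, and $|\zeta_x-z_x|\le J|\delta|+I(M)$.*

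*(b) $|E(\Gamma\hat r)-E(D\zeta_x)-\mathrm i\theta|\le L\Phi(M)$.*

*(c) $E|\Gamma|^2+E|\Gamma\hat r|^2\le CM$ and $E|\Gamma\hat r|^4\le CM^3$.*

*(d) $I(M)^2\le2J\Phi(M)$.*

*Proof.* For (a), use $\zeta_x=\int_0^M\varphi_x(\omega)e^{\mathrm i\omega\delta}d\omega$ and $|e^{\mathrm i\omega\delta}-1|\le\omega|\delta|$.

For (b), the term in $e$ has mean zero, and $E(\hat v\Gamma\mid x)=\mathrm i\{1-\varphi_x(M)e^{\mathrm iM\delta}\}$.

For (c), the density of $\hat v$ is at most $J/\pi$. Hence $E|\Gamma|^2\le2JM$ and $E|\Gamma|^4\le2JM^3$. Assumption 1 gives $E(|\hat r|^j\mid t,x)\le C(1+|\hat v|^j)$ for $j=2,4$. The claim follows from $|\hat v\Gamma|\le2$ and $M\ge\omega_0$.

For (d), monotonicity gives

$$
I(M)^2=2\int_M^\infty\Phi(u)\int_M^u\Phi(\omega)\,d\omega\,du\le2\Phi(M)\int_M^\infty u\,\Phi(u)\,du.\qquad\square
$$

### A.2 Proof of Proposition 1

**Cases (S) and (N).** By Lemma 1(c), the standard deviation of $\hat\theta_0$ is at most $Cs$. Taking imaginary parts in Lemma 1(b),

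$$
|E\hat\theta_0-\theta|\le\|D\|\,\|\operatorname{Im}\zeta_x\|+L\Phi(M).
$$

In general $\|\operatorname{Im}\zeta_x\|\le J$, which proves (N). Under (S), $\varphi_x$ is real, so Lemma 1(a) gives $\|\operatorname{Im}\zeta_x\|\le J\epsilon_g$. This proves (S).

**Case (C).** Since $|\kappa|\,\pi E\{p_x(0)\}=|E\operatorname{Im}z_x|\le J$, we have $|\kappa|\le J/(\pi\underline p)$. Let

$$
\psi=A-\kappa B=\operatorname{Im}\{(1-\mathrm i\kappa)\Gamma\}.
$$

Condition (C) says that $\operatorname{Im}\{(1-\mathrm i\kappa)z_x\}=0$. Lemma 1(a) and (b) therefore give

$$
\begin{aligned}
|E\psi|&\le C\beta, & |E(\psi\hat r)-\theta|&\le C\{\beta d+\Phi(M)\},\\
EB&\ge\pi\underline p-C\beta, & |E(B\hat r)|&\le C\{d+\Phi(M)\}.
\end{aligned}\tag{5}
$$

By Lemma 1(c), each of the four corresponding sample averages has standard deviation at most $Cs$. When $\bar B\ne0$, we have $\hat\kappa-\kappa=\bar\psi/\bar B$, so

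$$
\hat\theta_1=\overline{\psi\hat r}-\frac{\bar\psi\cdot\overline{B\hat r}}{\bar B}.\tag{6}
$$

The loss is at most one, so the bound is trivial if $s>1$. It is also trivial if $\beta$ exceeds a fixed small constant. In that case either $\epsilon_g^2\le\beta d$ is bounded below, or $\Phi(M)$ is bounded below by Lemma 1(d).

We may thus assume $s\le1$ and $EB\ge\pi\underline p/2$. Chebyshev's inequality gives $P(\bar B<\pi\underline p/4)\le Cs^2$. By Cauchy–Schwarz,

$$
E\big|\bar\psi\cdot\overline{B\hat r}\big|\le C(\beta+s)\{d+\Phi(M)+s\}\le C\{\beta d+\Phi(M)+s\}.\tag{7}
$$

Combining (5)–(7) proves the claim, since $\rho=\beta d$. $\square$

### A.3 Proof of Proposition 2

Under (S), set $\kappa=0$. In both cases let $\xi=\psi\hat r$. The rate conditions imply $\epsilon_g\to0$ and $\beta\to0$.

We first bound the variance below. Write $\psi(w)=M\chi(Mw)$, where $\chi(u)=(1-\cos u-\kappa\sin u)/u$. By the Lipschitz property of $p_x$,

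$$
E\psi^2=M\int\chi(u)^2\,E\{p_x(u/M-\delta)\}\,du\ \ge\ M\Big\{\underline p-\frac J\pi\Big(\frac1M+\epsilon_g\Big)\Big\}\int_{-1}^1\chi^2 .
$$

The last integral is at least $\int_{-1}^1(1-\cos u)^2u^{-2}du>0$, because the odd and even parts of $\chi$ are orthogonal. Since $\operatorname{Var}\xi\ge E\operatorname{Var}(\xi\mid t,x)\ge L^{-2}E\psi^2$, Lemma 1(c) now yields $\operatorname{Var}\xi\asymp M$ for large $n$.

Next, $E\xi^4/\{n(\operatorname{Var}\xi)^2\}\le CM/n\to0$. Lyapunov's theorem shows that the standardized $\bar\xi$ is asymptotically normal. The same bound, together with $E\xi=O(1)$, gives $\overline{\xi^2}/\operatorname{Var}\xi\to1$ in probability. The bias $E\xi-\theta$ is $O\{\Phi(M)+\rho\}=o(s)$.

Under (S), $\hat\theta_0=\bar\xi$. Under (C), the second term of (6) is

$$
O_P\big[(\beta+s)\{d+\Phi(M)+s\}\big]=o_P(s),
$$

because $\beta d+\Phi(M)=o(s)$ and $\beta,d,s\to0$.

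Finally, consider the standard error. Under (C), $\hat\kappa-\kappa=o_P(1)$. Replacing $\kappa$ by $\hat\kappa$ therefore changes the root mean square of the summands by at most $|\hat\kappa-\kappa|\,(\overline{B^2\hat r^2})^{1/2}=o_P(\sqrt M)$. In either case, centering changes it by $O_P(1)$. Hence $n\,\widehat{\mathrm{se}}^2/\operatorname{Var}\xi\to1$ in probability, and Slutsky's theorem completes the proof. $\square$

## B Proofs of the Lower Bounds

### B.1 Preliminaries: Unobserved Types

A *type* specifies the numbers $g-\hat g$, $\ell-\hat\ell$ and $\tau$, together with the joint law of $(v,e)$. Let $\Pi$ be a distribution on finitely many types. We call $\Pi$ *admissible* for $\mathcal P$ if every measurable assignment of its types to covariate values gives a member of $\mathcal P$. Let $P_\Pi$ be the law of $(\hat v,\hat r)$ when the type is drawn from $\Pi$, and let $\theta_\Pi=E_\Pi\tau$.

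**Lemma 2 (Reduction to Mixtures).** *If $\Pi_0$ and $\Pi_1$ are admissible for $\mathcal P$, then*

$$
\mathcal R_n(\mathcal P)\ge\tfrac12\min\{|\theta_{\Pi_0}-\theta_{\Pi_1}|,1\}\,\big\{1-\mathrm{TV}(P_{\Pi_0}^n,P_{\Pi_1}^n)\big\}.
$$

*Proof.* Divide the covariate space into $N$ cells of equal probability, and give each cell an independent type from $\Pi_j$. The resulting random $\theta$ satisfies $E|\theta-\theta_{\Pi_j}|\le L/\sqrt N$.

Two observations share a cell with probability at most $n^2/N$. When none do, their types are independent draws from $\Pi_j$, independent of the covariates. Letting $N\to\infty$, the worst-case risk of any estimator is at least its risk for estimating $\theta_{\Pi_j}$ when the residuals have law $P_{\Pi_j}^n$ and are independent of the covariates.

The loss is a metric, so its values at the two targets sum to at least $\min\{|\theta_{\Pi_0}-\theta_{\Pi_1}|,1\}$. Integrating against the minimum of the two laws gives the result. $\square$

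**Lemma 3 (Reversing Signs).** *Suppose each type of $\Pi$ has $g=\hat g$, $\ell=\hat\ell$, $\tau\in\{-1,1\}$, and $e\sim N(0,1)$ independent of $v$. Suppose $\Pi$ is admissible, and remains so when every $\tau$ is negated. Let $p$ be the density of $v$ under $\Pi$, and let $\Delta(w)=p(w)E_\Pi(\tau\mid v=w)$. If*

$$
\int\frac{w^2\Delta(w)^2}{p(w)}\,dw\le\frac1{8n},
$$

*then $\mathcal R_n(\mathcal P)\ge\frac14\big|\int\Delta\big|$.*

*Proof.* Let $\phi$ be the standard normal density. The two mixtures have densities $p(w)U\pm\Delta(w)V$ at $(w,r)$, where

$$
U=\phi(r)e^{-w^2/2}\cosh(wr),\qquad V=\phi(r)e^{-w^2/2}\sinh(wr).
$$

Since $|\tanh u|\le|u|$,

$$
\int\frac{V^2}{U}\,dr\le e^{-w^2/2}\int\phi(r)\,wr\sinh(wr)\,dr=w^2 .
$$

For $|b|\le a$, we have $(\sqrt{a+b}-\sqrt{a-b})^2\le2b^2/a$. The squared $L^2$ distance between the square roots of the two densities is therefore at most $2\int w^2\Delta^2/p\le1/(4n)$. It follows that the total variation distance between the $n$-fold products is at most $1/2$. The targets are $\pm\int\Delta$, so Lemma 2 applies. $\square$

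### B.2 Proof of Proposition 3

The upper bounds follow from Proposition 1 with $M=M_n$. For case (C), we also use $2\epsilon I(M)\le\epsilon^2+2J\Phi(M)$, from Lemma 1(d).

For the lower bounds, let $K$ be the probability density

$$
K(w)\propto\int_{1/2}^1\left\{\frac{\sin(uw/4)}{uw/4}\right\}^4du .
$$

It is even and satisfies $K(w)\asymp(1+|w|)^{-4}$. Its first four derivatives are $O\{(1+|w|)^{-4}\}$. Its Fourier transform is a positive mixture of fourfold convolutions of uniform densities, so it is nonnegative and vanishes outside $[-1,1]$.

Put $K_M(w)=MK(Mw)$ and $f_0=K_{\omega_0}$. Call a function *band-limited* if its Fourier transform $\mathcal Ff(\omega)=\int e^{\mathrm i\omega w}f(w)\,dw$ vanishes outside $[-\omega_0,\omega_0]$. Every band-limited density satisfies Assumption 2.

We bound the two terms of each rate separately, which suffices.

#### B.2.1 The Sampling Term

Let $M=M_n$ and $\gamma=c_1r_n$, with $c_1\le1/2$ chosen below. Take two types of the form in Lemma 3:

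- With probability $1/(2-\gamma)$, $\tau=1$ and $v$ has density $(1-\gamma)f_0+\gamma K_M$.
- With probability $(1-\gamma)/(2-\gamma)$, $\tau=-1$ and $v$ has density $f_0$.

On $(\omega_0,M]$, the first characteristic function is at most $\gamma\le\Phi(M)\le\Phi(\omega)$, and it vanishes beyond $M$. Both densities are symmetric and are at least $f_0(0)$ at zero. The mixture is thus admissible for all three classes when $\underline p\le f_0(0)$.

Here $\Delta=\gamma K_M/(2-\gamma)$ and $p\ge f_0/2$. Since $M\ge\omega_0$,

$$
\int\frac{w^2\Delta^2}{p}\le C\gamma^2M^2\int\frac{w^2\,dw}{(1+M|w|)^4}\le\frac{C\gamma^2}{M}=\frac{Cc_1^2}{n}.
$$

For small $c_1$, Lemma 3 gives $\mathcal R_n\ge\gamma/8=c_1r_n/8$.

#### B.2.2 The Learning Term

Let $f$ be a band-limited, mean-zero density with $f\asymp(1+|w|)^{-4}$ and bounded derivative. For $a\in[0,1]$, define

$$
p(w)=\frac{f(w-a)+f(-w-a)}2,\qquad h(w)=\frac{f(w-a)-f(-w-a)}2,\qquad q(w)=\frac{h(w)}w .
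$$

The functions $p$ and $q$ are even. For $|w|\ge1$ we have $|q|\le p$, and for $|w|<1$ we have $|q|\le\sup|f'|$. Hence there is a constant $\lambda\in(0,1/2]$, independent of $a$, such that $\lambda|q|\le p/2$.

Moreover,

$$
(\mathcal Fq)'(\omega)=\mathrm i\,\mathcal Fh(\omega)=-\operatorname{Im}\{e^{\mathrm i\omega a}\mathcal Ff(\omega)\},
$$

and $\mathcal Fq$ vanishes at infinity. So $q$ is band-limited, and

$$
Q:=\int q=\int_0^{\omega_0}\operatorname{Im}\{e^{\mathrm i\omega a}\mathcal Ff(\omega)\}\,d\omega.\tag{8}
$$

Take $a=c_2\epsilon_g$ and $b=c_2\epsilon_\ell$. Choose $c_2\le1$ small enough that $a+b\le\lambda$ and $a\omega_0\le1$. We define two mixtures, each with types indexed by $\varsigma=\pm1$.

- Under $\Pi_0$, the types are equally likely. They have $g-\hat g=\varsigma a$, $\ell-\hat\ell=\varsigma b$ and $\tau=-1$, and $\varsigma v$ has density $f$.
- Under $\Pi_1$, type $\varsigma$ has probability $(1+\varsigma\lambda Q)/2$. It has $g=\hat g$, $\ell=\hat\ell$ and $\tau=-1+\varsigma(a+b)/\lambda$, and $v$ has density $(p+\varsigma\lambda q)/(1+\varsigma\lambda Q)$.

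Given the type and $\hat v=w$, the mean of $\hat r$ is $-w+\varsigma(a+b)$ under $\Pi_0$ and $\tau w$ under $\Pi_1$. Both are at most $2\sqrt{1+w^2}$ in absolute value. We let $\hat r$ take the two values $\pm3\sqrt{1+w^2}$ with these means. Then $|e|\le5\sqrt{1+\hat v^2}\le9\sqrt{1+v^2}$, so Assumption 1 holds. All the treatment densities are band-limited and have mean zero and finite variance.

Under both mixtures, $\hat v$ has density $p$, and

$$
p(w)\,E(\hat r\mid\hat v=w)=-wp(w)+(a+b)h(w).
$$

A law on two given points is determined by its mean, so $P_{\Pi_0}=P_{\Pi_1}$. The targets are $-1$ and $-1+(a+b)Q$. Lemma 2 therefore gives $\mathcal R_n\ge\frac12\min\{(a+b)|Q|,1\}$ for any class in which both mixtures are admissible.

For (S) and (C), take $f=f_0$. All types are then symmetric, with density at zero bounded below by a constant depending only on $\omega_0$. By (8),

$$
Q=\int_0^{\omega_0}\mathcal Ff_0(\omega)\sin(\omega a)\,d\omega\ge ca .
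$$

This gives $\mathcal R_n\ge c\,\epsilon_g(\epsilon_g+\epsilon_\ell)$.

For (N), take $f=f_0+c_3f_0'''$, with $c_3>0$ small enough that $c_3|f_0'''|\le f_0/2$. This is a band-limited, mean-zero density with transform $(1+\mathrm ic_3\omega^3)\mathcal Ff_0(\omega)$. By (8),

$$
Q=\int_0^{\omega_0}\mathcal Ff_0(\omega)\{\sin(\omega a)+c_3\omega^3\cos(\omega a)\}\,d\omega\ge c .
$$

This gives $\mathcal R_n\ge c(\epsilon_g+\epsilon_\ell)$. $\square$

### B.3 Proof of Proposition 4

The upper bound is Proposition 1(S), with envelope (4) and $M=\sqrt{\log n}/\underline\sigma$. For the lower bound, we construct a signed mixture of normal densities that has large total mass and is hard to detect.

**Hermite expansion.** Let $H_j$ be the probabilists' Hermite polynomials, and define

$$
G_j=\frac{(-1)^jH_{2j+1}}{(2j+1)!!},\qquad \lambda_j=\int G_j^2\phi=\frac{(2j)!!}{(2j+1)!!}.
$$

The $G_j$ form an orthogonal basis for the odd functions in $L^2(\phi)$. Since $(2i)^2\ge(2i-1)(2i+1)$, we have $(2j+1)^{-1/2}\le\lambda_j\le1$. Hence

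$$
W_k:=\sum_{j=0}^k\lambda_j\ge\max\big\{1,\sqrt{(k+1)/2}\big\}.
$$

Let $\phi_u$ be the $N(0,1-u)$ density, for $0\le u<1$. The Hermite generating function gives $\int H_{2j}\phi_u=(2j-1)!!(-u)^j$. Integration by parts then gives

$$
\int zG_j(z)\phi_u(z)\,dz=(1-u)u^j .
$$

For nodes $u_l\in[0,1)$ and finitely many real coefficients $\nu_l$, put $\mu_j=\sum_l\nu_l(1-u_l)u_l^j$. Parseval's identity and the geometric series give

$$
\int\frac{z^2\{\sum_l\nu_l\phi_{u_l}(z)\}^2}{\phi(z)}\,dz=\sum_{j\ge0}\frac{\mu_j^2}{\lambda_j},\qquad \sum_l\nu_l=\sum_{j\ge0}\mu_j.\tag{9}
$$

**Choice of coefficients.** Set

$$
\eta=\min\Big\{1-\frac{\underline\sigma^2}{\bar\sigma^2},\frac1{500}\Big\},\qquad k=\left\lfloor\frac{\log n}{4\log(121/\eta)}\right\rfloor,\qquad m=2k+1 .
$$

Take the nodes $u_l=\eta l/m$ for $l=0,\dots,m$. Their Lagrange polynomials are

$$
\Lambda_l(u)=\sum_j\Lambda_{lj}u^j=\prod_{i\ne l}\frac{mu/\eta-i}{l-i}.
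$$

Define $\nu_l$ by $\nu_l(1-u_l)=\sum_{j\le k}\lambda_j\Lambda_{lj}$. Interpolation reproduces polynomials of degree at most $m$. Therefore $\mu_j=\lambda_j$ for $j\le k$, and $\mu_j=0$ for $k<j\le m$.

The product formula gives

$$
\sum_l\sum_j|\Lambda_{lj}|\eta^j\le\sum_l\frac{(2m)^m}{l!\,(m-l)!}=\frac{(4m)^m}{m!}\le11^m .
$$

Thus $\sum_l|\nu_l|(1-u_l)\le11^m\eta^{-k}$, and

$$
T:=\sum_l|\nu_l|\le22(121/\eta)^k\le22n^{1/4}.
$$

For $j=2k+2+i$ with $i\ge0$,

$$
|\mu_j|\le11^m\eta^{j-k}\le(121\eta)^{k+1}\eta^{1+i}\le2^{-j-1}.
$$

It follows that $\sum_{j>m}|\mu_j|\le1/4$ and $\sum_{j>m}\mu_j^2/\lambda_j\le1$. The first expression in (9) is therefore at most $2W_k$, and the second is at least $W_k/2$.

**The types.** Let $\gamma=(32\bar\sigma^2nW_k)^{-1/2}$, so that $2\gamma T\le1$ for large $n$. We use types of the form in Lemma 3, with centered normal $v$:

- With probability $1/2$, the variance is $\bar\sigma^2$ and $\tau$ is a fair sign.
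- With probability $|\nu_l|/(2T)$, the variance is $\bar\sigma^2(1-u_l)$ and $\tau$ is a sign with mean $2\gamma T\operatorname{sign}(\nu_l)$.

All the variances lie in $[\underline\sigma^2,\bar\sigma^2]$. In the variable $z=v/\bar\sigma$, we have $p\ge\phi/2$ and $\Delta=\gamma\sum_l\nu_l\phi_{u_l}$. Returning to the original scale,

$$
\int\frac{w^2\Delta^2}{p}\le4\bar\sigma^2\gamma^2W_k=\frac1{8n}.
$$

Lemma 3 gives

$$
\mathcal R_n(\mathcal P_G)\ge\frac{\gamma W_k}8\ge c\sqrt{\frac{W_k}n}\ge c\,\frac{(\log n)^{1/4}}{\sqrt n}.\qquad\square
$$

### B.4 Proof of Proposition 5

For $\varsigma=\pm1$, let $\Pi_\varsigma$ have two equally likely types:

- In the first, $P(t=0)=P(t=2)=1/6$ and $\tau=\varsigma$.
- In the second, $P(t=0)=P(t=2)=1/3$ and $\tau=-\varsigma/2$.

The treatment variances are $1/3$ and $2/3$. In each type, let $y\in\{-1,1\}$ have conditional mean $\tau(t-1)$.

The distribution of $t$ does not depend on $\varsigma$. The pooled mean of $y$ is zero at every value of $t$, because $\frac16\varsigma-\frac13\cdot\frac\varsigma2=0$. The two mixtures therefore have the same observable law, while $\theta_{\Pi_\varsigma}=\varsigma/4$. Lemma 2 gives $\mathcal R_n\ge1/4$. $\square$
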